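# A CONVERSE NONSUBSTITUTION THEOREM FOR REGULAR CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of convex constraints $g(x)\le\varepsilon$ has the nonsubstitution property if every linear objective has an optimal solution that makes all constraints binding and is affine in $\varepsilon$ on the set $S$ of values of $g$. The feasible set map and the optimal value function are then affine. We determine the structure of such systems under regularity assumptions: the feasible sets are bounded, $S$ is convex with nonempty interior, $g$ is constant on no segment, and, wherever $g(x)$ is interior to $S$, $g$ is $C^2$ and satisfies the second order sufficient condition.

Up to translation, $g$ is a piecewise linear function of linear forms, gauges and generalized eigenvalues. If a level set over the interior of $S$ is connected, the classification is exact. An indecomposable system is then a single gauge, a pair of constraints derived from an isoparametric hypersurface, or the complete list of Ky Fan functions of a symmetric space of rank at least three. No inner product, symmetry group or algebraic structure is assumed.

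## 1. INTRODUCTION

The subject of this paper is the right-hand-side (rhs) convex program

$$\min_x\ -cx\quad\text{s.t.}\quad g_i(x)\le\varepsilon_i,\quad i=1,\dots,m, \qquad P(c,\varepsilon)$$

where $g:E^n\to E^m$ and $c$ is a row vector. Its feasible set is $R(\varepsilon)$ and its optimal value is $f^*(c,\varepsilon)$. The parameter ranges over $S=g(E^n)$, the set of right-hand sides for which all constraints can be binding at once.

Fiacco and Kyparisis (1982) call $R$ "affine" on a convex set if

$$R(\lambda\varepsilon+(1-\lambda)\varepsilon')=\lambda R(\varepsilon)+(1-\lambda)R(\varepsilon'),\qquad 0<\lambda<1 .$$

Their Proposition 4.2 shows that this makes the optimal value and the solution set map affine for every affine objective. One inclusion follows from the convexity of $g$. The other is concavity of $R$, which they found hard to translate into conditions on the constraints. It is natural to ask which nonlinear constraints can have this property.

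We say that $g$ has the "nonsubstitution property" if

**(NS)** for every $c$ there is an affine map $L:E^m\to E^n$ such that, for all $\varepsilon\in S$, $L(\varepsilon)$ solves $P(c,\varepsilon)$ and $g(L(\varepsilon))=\varepsilon$.

The name refers to the theorem of Samuelson (1951) on Leontief systems. The property amounts to affineness of $R$ together with exactness of $g(x)\le\varepsilon$ as a relaxation of $g(x)=\varepsilon$ (Proposition 2.1). We study it under the following assumptions.

**(A1)** Each $g_i$ is convex, each $R(\varepsilon)$ is bounded, and $S$ is convex with nonempty interior.

**(A2)** The map $g$ is not constant on any nondegenerate segment.

**(A3)** On $g^{-1}(\operatorname{int}S)$ the map $g$ is $C^2$, and $\sum_i\nabla^2g_i(x)$ is positive definite on the null space of $\nabla g(x)$.

Related questions for polyhedra have been studied extensively [see Cottle and Veinott (1972), McMullen (1973), and Altmann, Constantinescu and Filip (2020)]. The basic nonpolyhedral example goes back to Fan (1949): $x$ is a symmetric matrix of order $m+1$ and trace zero, and $g_i(x)$ is the sum of its $i$ largest eigenvalues. The underlying convexity theorem was extended to symmetric spaces by Kostant (1973) and to isoparametric submanifolds by Terng (1986). Lewis (1996) and Gowda (2019) gave axiomatic versions for use in optimization.

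The closest converse known to us is due to Gichev (2010). He showed that the convex hulls of the orbits of a compact connected linear group are closed under addition exactly when the representation is polar.

All these nonpolyhedral results start from a group, or from an inner product for which the level sets lie on spheres. We assume neither. Under (A1)–(A3), we show that every system with property (NS) is a piecewise linear function of linear forms, gauges and eigenvalue-type maps (Theorem 2.3). With connected level sets we obtain an exact classification (Theorem 2.4). In that case an indecomposable system with at least two constraints determines an inner product, and one with at least three is a semidefinite program for each $\varepsilon\in S$.

Section 2 states the results, and Sections 3–5 prove them. We write $e_i$ for the unit vectors of $E^m$ and $\mathbf 1$ for the row of ones. Vector inequalities are componentwise.

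## 2. PROGRAMS WITH THE NONSUBSTITUTION PROPERTY

**Proposition 2.1**

*Assume (A1). Then (NS) holds if and only if $R$ is affine on $S$ and $R(\varepsilon)=\operatorname{conv}g^{-1}(\varepsilon)$ for all $\varepsilon\in S$.*

*Proof:* Under (NS), the support function of $R(\varepsilon)$ is affine in $\varepsilon$ and equals that of the compact set $g^{-1}(\varepsilon)$. This gives both properties.

Conversely, extend $c\ne0$ to a basis and let $L(\varepsilon)$ be the lexicographic maximizer of this basis over $R(\varepsilon)$. Lexicographic maximization commutes with convex combinations of sets, so $L$ is affine on $S$. Since $L(\varepsilon)$ is an extreme point of $R(\varepsilon)$, it lies in $g^{-1}(\varepsilon)$. Any such $L$ also serves for $c=0$. ■

We now describe the two building blocks. A "regular gauge" on a space of dimension at least two is a sublinear function which, away from the origin, is positive and $C^2$, with Hessian positive definite on the null space of its gradient.

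A smooth compact connected submanifold $F$ of a Euclidean space $V$ is "isoparametric" if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. Suppose that $F$ lies in no affine hyperplane. We use the following facts. The first two are in Terng (1985) and Palais and Terng (1988, Ch. 6), and the third is due to Thorbergsson (1991).

**(T1)** $F$ lies on a sphere, whose center we take as origin. Fix one normal space $A$. Parallel translation assigns to each point of $F$ a linear isometry $L$ of $A$ onto the normal space there. The tangent space is an orthogonal sum of subspaces $\Theta_H$, indexed by the mirrors $H=v_H^\perp$ of a finite reflection group $W$ of $A$. If $\varepsilon$ lies on no mirror, the points $L\varepsilon$ form a manifold with these same tangent spaces. On it, the derivative of the normal field $L\omega$ along $\Theta_H$ is the scalar $\langle v_H,\omega\rangle/\langle v_H,\varepsilon\rangle$. The manifold $F$ is irreducible (not a product) if and only if $W$ is irreducible.

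**(T2)** Let $C$ be a closed chamber of $W$. Every $x\in V$ has the form $L\varepsilon$ for exactly one $\varepsilon\in C$, written $\gamma(x)$. One has $\gamma(Lw\varepsilon)=\varepsilon$ for $w\in W$ and $\varepsilon\in C$. The map $\gamma$ is smooth on $\gamma^{-1}(\operatorname{int}C)$.

**(T3)** If $F$ is irreducible and $\dim A\ge3$, the level sets of $\gamma$ are the orbits of the isotropy representation of an irreducible symmetric space of rank $\dim A$.

For irreducible $F$ with $r=\dim A\ge2$, we call $\gamma$ a "spectral map of rank $r$." Its "Ky Fan functions" are $\langle\omega_i,\gamma(x)\rangle$, where $\omega_1,\dots,\omega_r$ generate the edges of $C$. Examples of spectral maps are the ordered eigenvalues of traceless symmetric or Hermitian matrices and the singular values of complex matrices. Those of rank two come from isoparametric hypersurfaces of spheres.

We call $g$ "standard" if there are a point $\bar x$ and a decomposition $E^n=V_1\oplus\dots\oplus V_p$ such that the components of $g(\bar x+x)-g(\bar x)$ fall into $p$ groups as follows. The $q$th group depends only on $x_q\in V_q$. It is either one regular gauge, or all the Ky Fan functions of a spectral map for some inner product on $V_q$.

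**Proposition 2.2**

*If $g$ is standard, then it satisfies (A1)–(A3) and (NS), and its level sets are connected.*

*Proof:* It suffices to treat one group, and the case of a gauge is clear.

Consider a spectral map and let $\varepsilon\in\operatorname{int}C$. At a maximizer $L$ of $\langle x,L\varepsilon\rangle$, the vector $x$ is normal, so $x=Lw\gamma(x)$ for some $w\in W$. Since $\langle w\gamma(x),\varepsilon\rangle\le\langle\gamma(x),\varepsilon\rangle$, we get
$$\max_L\,\langle x,L\varepsilon\rangle=\langle\gamma(x),\varepsilon\rangle .$$
This extends to $\varepsilon\in C$ by continuity, so each $g_i$ is sublinear.

Identify $c$ with a vector $L\gamma(c)$, and write $\gamma(c)=\sum\mu_i\omega_i$ with $\mu\ge0$. Then $\langle c,x\rangle\le\sum\mu_ig_i(x)$, with equality on $L(C)$. Moreover, $g\circ L$ is a linear bijection of $C$ onto $S$. This proves (A1) and (NS).

The level sets are continuous images of $F$ and lie on spheres, which gives connectedness and (A2). The gradient of $\sum g_i$ is $L\sum\omega_i$, so (T1) gives (A3). ■

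The main results are converses of this proposition.

**Theorem 2.3**

*Assume (A1)–(A3) and (NS). Then there are a point $\bar x$ and a decomposition $E^n=V_0\oplus V_1\oplus\dots\oplus V_p$, $p\ge 0$, such that*
$$g(\bar x+x)=g(\bar x)+G\big(x_0,\gamma_1(x_1),\dots,\gamma_p(x_p)\big).$$
*Here $G$ is continuous and piecewise linear, and each $\gamma_q$ is a regular gauge or a spectral map for some inner product on $V_q$. Counting a gauge as having rank one, $\dim V_0$ and the ranks add up to $m$.*

**Theorem 2.4**

*The map $g$ is standard if and only if it satisfies (A1)–(A3) and (NS), and $g^{-1}(\varepsilon)$ is connected for some $\varepsilon\in\operatorname{int}S$.*

Call $g$ "indecomposable" if no affine change of variables splits the constraints into two nonempty groups depending on disjoint sets of variables.

**Corollary 2.5**

*Let $g$ be indecomposable and satisfy the conditions of Theorem 2.4.*

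*(a) If $m\ge2$, the level sets of $g$ lie on concentric spheres of some inner product.*

*(b) If $m\ge3$, they are the orbits of a compact connected group of affine maps, and each $R(\varepsilon)$, $\varepsilon\in S$, is the solution set of a linear matrix inequality.*

*Proof:* There is only one group of constraints, and $|\gamma(x)|=|x|$. For (b), apply (T3) and Proposition 2.1. Isotropy representations of symmetric spaces are polar, and convex hulls of orbits of polar representations are spectrahedra [Kobert and Scheiderer (2022)]. ■

For $m=2$ there need be no such group, because of the inhomogeneous isoparametric hypersurfaces described by Ferus, Karcher and Münzner (1981).

**Example 2.6**

Let $p_1(x_1)$ and $p_2(x_2)$ be arbitrary regular gauges, and let $g=(\max\{p_1,p_2\},\,p_1+p_2)$. Then (A1)–(A3) and (NS) hold, with $S=\{\varepsilon_1\le\varepsilon_2\le2\varepsilon_1\}$. The level sets over $\operatorname{int}S$ have two components. Thus connectedness cannot be omitted from Theorem 2.4.

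Next let $g(t,y)=(t+|y|,\,-t+|y|)$ on $E^1\times E^2$. Then (A1)–(A3) hold, the level sets are connected, and $R$ is affine. But $S$ is a half-plane, so $g$ is not standard. Thus the requirement in (NS) that the constraints be binding cannot be omitted either.

## 3. AFFINE DECISION RULES AND HOMOGENEITY OF THE CONSTRAINTS

From now on we assume (A1)–(A3) and (NS). A "rule" is an affine map $L:E^m\to E^n$ with $g(L(\varepsilon))=\varepsilon$ on $S$. By (A1), $S$ is closed and the set $\mathcal M$ of rules is compact.

**Proposition 3.1**

*(a) $R(\varepsilon)=\operatorname{conv}\{L(\varepsilon):L\in\mathcal M\}$ for $\varepsilon\in S$. Every $x$ equals $L(g(x))$ for some rule $L$, which is unique if $g(x)\in\operatorname{int}S$.*

*(b) The matrix $\Xi_L=\nabla g(L(\varepsilon))$ does not depend on $\varepsilon\in\operatorname{int}S$. It is a left inverse of the linear part of $L$, and*
$$g(x)\ge\varepsilon+\Xi_L(x-L(\varepsilon))\quad\text{for all }x,\ \varepsilon. \tag{3.1}$$
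*Every $c$ can be written as $\mu\Xi_L$ with $\mu\ge0$. For any such representation, $L(\varepsilon)$ solves $P(c,\varepsilon)$ for all $\varepsilon\in S$.*

*(c) $\mathcal M$ is a $C^1$ submanifold, of dimension $n-m$, of the space of affine maps. The map $L\mapsto\Xi_L$ is $C^1$, and $(L,\varepsilon)\mapsto L(\varepsilon)$ is a $C^1$ diffeomorphism of $\mathcal M\times\operatorname{int}S$ onto $g^{-1}(\operatorname{int}S)$.*

*Proof:* (a) The formula for $R$ follows from (NS). If $x$ were the midpoint of a segment in $R(g(x))$, convexity would make $g$ constant on that segment. By (A2), $x$ is therefore extreme in $R(g(x))$, and so has the required form.

Suppose $L(\varepsilon)=L'(\varepsilon)$ with $\varepsilon\in\operatorname{int}S$. For small $\delta$, this extreme point is the midpoint of the two points $\frac12[L(\varepsilon\pm\delta)+L'(\varepsilon\mp\delta)]$ of $R(\varepsilon)$. They must coincide, and hence $L=L'$.

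(b) A convex function that is affine on a convex set has the same subgradients at all relative interior points of that set. Applying this to $g_i$ on $L(S)$ gives the first assertions. In particular, the rows of $\Xi_L$ are independent. Now (NS) and the Kuhn–Tucker conditions give $c=\mu\Xi_L$, and optimality follows from (3.1).

(c) Fix $\varepsilon^0\in\operatorname{int}S$. For $x$ in the $C^2$ manifold $g^{-1}(\varepsilon^0)$, let $L_x$ be the rule through $x$. It is continuous in $x$, by uniqueness and compactness. For $\varepsilon\in\operatorname{int}S$, the pair $(x',\mu)=(L_x(\varepsilon),\mathbf 1)$ solves
$$g(x')=\varepsilon,\qquad \mu\nabla g(x')=\mathbf 1\nabla g(x).$$
As in Fiacco (1976), the Jacobian with respect to $(x',\mu)$ is nonsingular by (A3). Hence $x\mapsto L_x$ is $C^1$. Evaluation at $\varepsilon^0$ is its inverse. Since $\varepsilon^0$ was arbitrary and each rule is transversal to the level sets, (c) follows. ■

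Let $\xi_j(L)$ be the rows of $\Xi_L$. The "$i$th panel" of $L$ is
$$\mathcal P_i(L)=\{L'\in\mathcal M:\ \xi_j(L')=\xi_j(L)\text{ for all }j\ne i\}.$$

**Proposition 3.2**

*There are affine functions $\alpha_i$, with $\alpha_i(\varepsilon+te_i)=\alpha_i(\varepsilon)+t$, such that $S=\{\alpha_1\ge0,\dots,\alpha_m\ge0\}$ and each $H_i=\{\alpha_i=0\}$ meets $S$ in a facet. For $\eta$ in the relative interior of that facet,*
$$L'\in\mathcal P_i(L)\iff L'=L\text{ on }H_i\iff L'(\eta)=L(\eta).$$
*After translations of $x$ and $\varepsilon$, all rules and all $\alpha_i$ are linear, and each $g_i$ is sublinear.*

*Proof:* Fix $L$ and $i$. Let $S^*_L(\varepsilon)$ be the solution set for $c=\sum_{j\ne i}\xi_j(L)$. By (3.1), it consists of those $x\in R(\varepsilon)$ with $\xi_j(L)(x-L(\varepsilon))=0$ for $j\ne i$. At such a point, for $j\ne i$, we have $g_j(x)=\varepsilon_j$, and $\xi_j(L)$ is a subgradient of $g_j$. Thus, for $\varepsilon\in\operatorname{int}S$, $L'(\varepsilon)$ lies in $S_L^*(\varepsilon)$ exactly when $L'\in\mathcal P_i(L)$.

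Let $\eta=\varepsilon-te_i$, with $t$ maximal subject to $\eta\in S$. This $t$ is finite because $R(\varepsilon)$ is bounded. Then
$$L(\eta)\in S_L^*(\varepsilon)=\operatorname{conv}\{L'(\varepsilon):L'\in\mathcal P_i(L)\}. \tag{3.2}$$
Since $L(\eta)\ne L(\varepsilon)$, the panel has at least two elements.

By maximality of $t$, $g$ is constant on $S_L^*(\eta)$, which is therefore a point. So all rules of the panel agree at every such $\eta$. These points $\eta$ thus lie in a proper affine subspace, and their projection along $e_i$ is open. Hence they fill a relatively open subset of a hyperplane $H_i=\{\alpha_i=0\}$, and $t=\alpha_i(\varepsilon)$. By continuity, $\varepsilon-\alpha_i(\varepsilon)e_i\in S$ for all $\varepsilon\in S$.

If $S$ were smaller than claimed, it would have a boundary point at which every $\alpha_i$ is positive. An outer normal $\nu$ there satisfies $\nu\ge0$. Then $\nu g$ is convex and bounded above, hence constant, contrary to (A1).

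It follows that every relative interior point $\eta$ of the facet arises as above. Suppose $L'(\eta)=L(\eta)$. By (3.2), this point of the face $S^*_{L'}(\varepsilon)$ is a convex combination of points $L''(\varepsilon)$ with $L''\in\mathcal P_i(L)$. Those with positive weight lie in that face, so the two panels coincide.

Finally, let $\bar x$ minimize $\sum g_i$ over a nonempty $R(\varepsilon)$, and put $\bar\varepsilon=g(\bar x)$. No other point of $S$ is $\le\bar\varepsilon$. Hence all $\alpha_i(\bar\varepsilon)=0$ and, by (A2), $R(\bar\varepsilon)=\{\bar x\}$. Move $\bar x$ and $\bar\varepsilon$ to the origins. Then $S$ is a cone and the rules are linear, so $g$ is positively homogeneous by Proposition 3.1(a). ■

We keep this normalization, under which (3.1) reads $g(x)\ge\Xi_Lx$.

A tangent vector $X$ to $\mathcal M$ at $L$ is an $n\times m$ matrix, and $\partial_X$ denotes differentiation along it. For $\varepsilon\in\operatorname{int}S$, the map $X\mapsto X\varepsilon$ is an isomorphism onto $\ker\Xi_L$, and
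$$(\partial_X\Xi)Y\varepsilon=\nabla^2g(L\varepsilon)[X\varepsilon,Y\varepsilon].$$
Together with $\Xi L=I$, this gives
$$\Xi X=0,\qquad(\partial_X\Xi)L=0,\qquad(\partial_X\Xi)Y=(\partial_Y\Xi)X. \tag{3.3}$$

The symmetric form $Q_\varepsilon(X,Y)=\mathbf 1(\partial_X\Xi)Y\varepsilon$ is linear in $\varepsilon$, and is positive definite for $\varepsilon\in\operatorname{int}S$. For every $\varepsilon\in E^m$,
$$\ker Q_\varepsilon=\{Y:Y\varepsilon=0\}. \tag{3.4}$$
To see this, write $Y\varepsilon=Z\varepsilon^0$ with $\varepsilon^0\in\operatorname{int}S$, so that $Q_\varepsilon(\cdot,Y)=Q_{\varepsilon^0}(\cdot,Z)$.

## 4. BEHAVIOR OF THE RULES AT THE BOUNDARY OF THE PARAMETER SET

Fix $i$, and write $\beta=\alpha_i$, $v=e_i$ and $H=H_i$. Fix $\eta$ in the relative interior of $S\cap H$, and let $\varepsilon^0=\eta+t_0v\in\operatorname{int}S$. Put
$$u_L=Lv,\qquad \zeta_L=\beta\Xi_L .$$
For $L$ and $L'$ in the same panel,
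$$L'-L=(u_{L'}-u_L)\beta,\qquad\Xi_{L'}-\Xi_L=v(\zeta_{L'}-\zeta_L),\qquad\zeta_{L'}u_L\le1. \tag{4.1}$$
The inequality holds because $\Xi_{L'}L\varepsilon^0=\eta+t_0(\zeta_{L'}u_L)v\le\varepsilon^0$. Equality forces $g$ to be constant between $L\varepsilon^0$ and $L'\varepsilon^0$, so it holds exactly when $L'=L$.

**Proposition 4.1**

*The map $L\mapsto L\eta$ has locally constant rank on $\mathcal M$. Let $K(L)$ and $T(L)$ be the kernel and the range of its differential, and let $k=\dim K(L)$. Then the following hold for each panel $\mathcal P$.*

*(a) $k$ and $T$ are constant on $\mathcal P$, and $\mathcal P$ is a $C^1$ manifold with tangent spaces $K(L)$.*

*(b) The vectors $u_L$, $L\in\mathcal P$, form the boundary of a convex body $B$ in a subspace $U$ of dimension $k+1$. The origin is interior to $B$, and $E^n=L(H)\oplus T\oplus U$.*

*(c) The rows $\zeta_L$, $L\in\mathcal P$, form the boundary of the polar body $B^*$, taken in the annihilator $U^*$ of $L(H)\oplus T$.*

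*Proof:* Let $y=L\eta$, $L\in\mathcal P$, and let $\mathcal K=\{t\zeta_L:t\ge0,\ L\in\mathcal P\}$. This is a closed cone of rows vanishing on $L(H)$.

*Step 1: $\mathcal K$ is convex.* Let $\zeta$ be a convex combination of rows $\zeta_L$, $L\in\mathcal P$. Let $\mu^0$ be $\mathbf 1$ with its $i$th entry replaced by zero, and choose $\delta>0$ with $\mu^0+\delta\beta>0$. The row $c=\mu^0\Xi_L+\delta\zeta$ is a convex combination of rows $(\mu^0+\delta\beta)\Xi_L$. Hence, on $R(\eta)$,
$$cx\le(\mu^0+\delta\beta)g(x)\le cy .$$
Every maximizer has $g(x)=\eta$, so by (A2) the only maximizer is $y$.

Write $c=\mu\Xi_{L'}$ with $\mu\ge0$. Then $L'\eta=y$, so $L'\in\mathcal P$. Both $\mu$ and $\mu^0$ agree with $cL$ on $H$. Thus $\mu=\mu^0+t\beta$ with $t=\mu_i\ge0$, and $\delta\zeta=t\zeta_{L'}$.

*Step 2: directional derivatives at $y$.* For $d\in E^n$ and $\sigma>0$, write $y+\sigma d=L_\sigma g(y+\sigma d)$. Then
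$$g(y+\sigma d)=\Xi_{L_\sigma}(y+\sigma d)\le\eta+\sigma\Xi_{L_\sigma}d .$$
As $\sigma\downarrow0$, every limit point of $L_\sigma$ lies in $\mathcal P$. Also $g'(y;d)\ge\Xi_Ld$ for all $L\in\mathcal P$. Hence $g'(y;d)=\Xi_{L'}d$ for some $L'\in\mathcal P$.

Since $\beta g\ge0=\beta g(y)$, we have $\zeta_{L'}d\ge0$. As $d$ was arbitrary, zero is a convex combination of the $\zeta_L$, and so $\mathcal K$ contains a line. It also follows that
$$D:=\{d:g'(y;d)=0\}=\{d:\ \xi_jd=0\ (j\ne i),\ \ \zeta d\le0\ (\zeta\in\mathcal K)\}.$$
Finally, $T(L)\subset D$ for $L\in\mathcal P$, because $g(L'\eta)=\eta$ for every rule $L'$.

*Step 3: a Hessian bound.* Suppose $L\in\mathcal P$ and $-\zeta_L\in\mathcal K$. We claim that, for $d\in D$,
$$\Xi_Ld=0,\qquad\mathbf 1\nabla^2g\big(L(\eta+t\varepsilon^0)\big)[d,d]\le\kappa|d|^2\quad\text{for all }t>0. \tag{4.2}$$
Here and below, $\kappa$ denotes constants independent of the panel and of $L$, $d$ and $t$.

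Let $\Delta=L_\sigma\eta-y$. Then $\Delta=\sigma d+o(\sigma)$ and $g(y+\Delta)=\eta$. In particular, $\Xi_{L'}\Delta\le0$ for $L'\in\mathcal P$. By (3.2), $y$ is a convex combination $\sum\lambda_lL_l\varepsilon^0$ with $L_l\in\mathcal P$. For $j\ne i$ and small $\sigma$,
$$\eta_j=g_j(y+\Delta)\le\sum\lambda_l\,g_j(L_l\varepsilon^0+\Delta)\le\eta_j+\xi_j\Delta+\kappa|\Delta|^2 .$$
So $|\xi_j\Delta|\le\kappa|\Delta|^2$ for $j\ne i$, and consequently $\zeta_{L'}\Delta\le\kappa|\Delta|^2$ for all $L'\in\mathcal P$. Now $-\zeta_L$ is a positive multiple of some $\zeta_{L'}$, and the factor is bounded by compactness of $\mathcal M$. Hence $|\Xi_L\Delta|\le\kappa|\Delta|^2$.

At $x=L(\eta+t\varepsilon^0)$, sublinearity gives
$$g(x+\Delta)\le g(y+\Delta)+t\varepsilon^0=g(x).$$
Taylor's formula at $x$, with $\sigma\downarrow0$, yields (4.2).

*Step 4: for any rule $L$, (4.2) implies $d\in T(L)$.* Write $d=X_t(\eta+t\varepsilon^0)$. Then $Q_\eta(X_t,X_t)+tQ_{\varepsilon^0}(X_t,X_t)$ is bounded, and $Q_\eta$ is positive semidefinite. Hence $tX_t\to0$ and $X_t\eta\to d$ as $t\downarrow0$.

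*Step 5: constancy of the rank.* Let $\mathcal M'$ be a nonempty open and closed subset of $\mathcal M$ that is a union of panels. Let $\mathcal M''$ be the open subset on which $\dim T$ is maximal.

Given $L\in\mathcal M''$, use Step 2 to choose $L'$ in its panel with $-\zeta_{L'}\in\mathcal K$. By Steps 2–4, $T(L)\subset D\subset T(L')$, and maximality gives equality. Now $D$ is the polar of $\mathcal K$ within $\{d:\xi_jd=0,\ j\ne i\}$, which is a complement of $L(H)$. Since $D$ is a subspace, $\mathcal K$ is the subspace $U^*$, of dimension $k+1$.

Steps 3 and 4 therefore apply to every rule of the panel, and show that $T=D$ throughout it. Thus $\mathcal M''$ is a union of panels, and (4.2) holds for all $L\in\mathcal M''$ and $d\in T(L)$. This estimate passes to limits of $L$ and $T(L)$, so Step 4 shows that $\mathcal M''$ is closed.

Starting from $\mathcal M'=\mathcal M$, remove $\mathcal M''$ and repeat. This proves that the rank is locally constant. The panels are the fibers of $L\mapsto L\eta$, so (a) follows from the rank theorem.

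*Step 6: the two bodies.* Let $B^*$ and $B$ be the convex hulls of the $\zeta_L$ and of the $u_L$, $L\in\mathcal P$. Every ray of $U^*$ contains some $\zeta_L$, which is a boundary point of $B^*$ by (4.1). So these rows form $\partial B^*$.

By (3.2), $y+t_0B=S^*_L(\varepsilon^0)$ and $0\in B$. A point $x$ of this solution set has $g(x)=\eta+tv$ with $0\le t\le t_0$, and lies in $S^*_L(\eta+tv)$. Hence $x=y+tu_{L'}$ for some $L'\in\mathcal P$. Thus $B$ is a $C^1$ image of $[0,1]\times\mathcal P$, and $\dim B\le k+1$.

By (4.1), the support function of $B$ equals one on $\partial B^*$. So $B$ projects onto the polar of $B^*$, which has dimension $k+1$. This projection is therefore an isomorphism on $U=\operatorname{span}B$, and (b) and (c) follow. ■

Each $L$ has an "opposite" rule $L^-$ in its panel, defined by $u_{L^-}=-\lambda u_L$ with $\lambda=\lambda(L)>0$. Explicitly,
$$L^-=Ls_L,\qquad s_L=I-(1+\lambda)v\beta .$$
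For small $t>0$, $L^-$ is the rule through $L(\eta-tv)$, a point at which $g$ takes a value in $\operatorname{int}S$. Hence $L\mapsto L^-$ is a $C^1$ involution, and $\lambda$ is $C^1$.

If $k=0$, then $\zeta_{L^-}=-\zeta_L/\lambda$, so $\Xi_{L^-}=s_L^{-1}\Xi_L$. Differentiating $u_{L^-}=-\lambda u_L$ and applying $\Xi_{L^-}$, we find from (3.3) that $\lambda$ is then locally constant.

Fix a connected component $\mathcal M_0$ of $\mathcal M$. The next result extends its rules across all facets with $k=0$.

**Proposition 4.2**

*There are a convex polyhedral cone $C\supset S$ and a continuous piecewise linear map $G$ on $C$ such that, for every $L\in\mathcal M_0$,*
$$g(L\varepsilon)=G(\varepsilon)\ \text{ on }C,\qquad\operatorname{int}C=\{\varepsilon:Q_\varepsilon\text{ is positive definite at }L\}.$$
*For each facet $a$ of $C$ there are a row $\beta_a$, nonnegative on $C$ and zero on the facet, and a vector $v_a$ with $\beta_av_a=1$. With these in place of $\beta$ and $v$, the relations (4.1), Proposition 4.1 and the construction of opposite rules hold on $\mathcal M_0$, with $k\ge1$. Here $\eta$ is a suitable relative interior point of the facet, and the panels are the classes of rules agreeing on $H_a=\ker\beta_a$.*

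*Proof:* Define a set $\mathcal W$ of matrices as follows. It contains $I$. Whenever $w\in\mathcal W$ and an index $i$ has $k=0$ on the component $\mathcal M_0w$, it also contains $ws$, where $s$ is the constant value of $s_L$ on that component.

By induction, each $\mathcal M_0w$ is a component of $\mathcal M$, and $\Xi_{Lw}=w^{-1}\Xi_L$. Moreover, $g(L\varepsilon)=w^{-1}\varepsilon$ on $wS$, so distinct $w$ give cones with disjoint interiors. The matrices $w=\Xi_L(Lw)$ and $w^{-1}=\Xi_{Lw}L$ are bounded, so $\mathcal W$ is finite by a volume comparison. Let $C=\bigcup wS$, and let $G=w^{-1}$ on $wS$.

By (3.4), $Q_\varepsilon$ is nonsingular in the interior of each $wS$ and in the relative interiors of its facets with $k=0$. By continuity it is positive definite at all these points. It is singular on the facets with $k\ge1$.

The boundary of $C$ is contained in the facets with $k\ge1$ together with the faces of codimension at least two. The set on which $Q_\varepsilon$ is positive definite is open and convex, and it remains connected when those faces are removed. Hence its closure is $C$.

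Each facet of $C$ therefore contains a facet $w(S\cap H_i)$ with $k\ge1$. Take $\beta_a=\alpha_iw^{-1}$ and $v_a=we_i$, and transfer the preceding results from $\mathcal M_0w$. Its panels are spheres of positive dimension, so they stay within that component. ■

## 5. EXISTENCE OF AN INNER PRODUCT AND PROOF OF THE CLASSIFICATION

We now work on $\mathcal M_0$. At first we consider one facet of $C$ and omit its index.

Let $L$ and $L'$ belong to one panel. Since the panel is connected, a chain of charts from the rank theorem gives a local $C^1$ diffeomorphism that takes $L$ to $L'$ and keeps every rule in its own panel. It follows that $U$, $U^*$ and the projection $\Pi$ onto $U$ along $L(H)\oplus T$ are $C^1$ functions of $L$.

Call a tangent vector $X'$ at $L'$ a "lift" of $X$ at $L$ if $X'\eta=X\eta$. Lifts exist, and every $C^1$ function that is constant on panels has the same derivative along $X$ and $X'$. This applies to $\Pi$, to the restriction of $L$ to $H$, and to $\nu\Xi$ whenever $\nu v=0$.

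We also put $\Theta(L)=U\cap\ker\zeta_L$. By Proposition 4.1, $K(L)=\{\theta\beta:\theta\in\Theta(L)\}$.

**Proposition 5.1**

*(a) If $\nu v=0$, then $\nu\,\partial_X\Xi$ vanishes on $U$ for every $X$.*

*(b) If $d\in T$ and $\nu(\partial_X\Xi)d=0$ for all $X$ and all $\nu$ with $\nu v=0$, then $d=0$.*

*(c) Let $p_L(x)$ be the maximum of $\zeta_{L'}x$ over the panel of $L$. Then $p$ is $C^1$ in $(L,x)$ where $\Pi x\ne0$. Its partial derivative with respect to $L$ vanishes when $0\ne x\in U$.*

*Proof:* (a) For a lift $X'$ at $L'$, (3.3) gives $\nu(\partial_X\Xi)u_{L'}=\nu(\partial_{X'}\Xi)L'v=0$. The vectors $u_{L'}$ span $U$.

(b) Write $d=Z\eta$ and $\mathbf 1=\nu+t\beta$ with $\nu v=0$. Since $\zeta=\zeta\Pi$ and $\Pi d=0$, a lift $Z'$ of $Z$ at $L'$ satisfies
$$0\le Q_\eta(Z',Z')=t(\partial_{Z'}\zeta)d=t\,\zeta_{L'}(\partial_Z\Pi)d .$$
The last expression is linear in $\zeta_{L'}$, which ranges over $\partial B^*$. It must therefore vanish. So $Z\in\ker Q_\eta$, and $d=0$.

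(c) By (4.1), the maximizer $L'$ is unique: it is the rule for which $u_{L'}$ is a positive multiple of $\Pi x$. Maximizers for nearby data lie in one chart about $L'$, in which the panels are parallel slices. By the envelope theorem, $p$ is $C^1$, and its derivative along $X$ is $(\partial_{X'}\zeta)x$ for a lift $X'$. If $x\in U$, then $x$ is a multiple of $L'v$, and this derivative vanishes by (3.3). ■

The following proposition is the central step. It shows that interaction between two facets rules out every shape of $B$ except an ellipsoid.

**Proposition 5.2**

*Let $a\ne b$ be facets of $C$ with $\beta_av_b\ne0$. Then every body $B_a$ is an ellipsoid centered at the origin, and $\beta_bv_a\ne0$.*

*Proof:* Symbols without an index refer to the facet $a$. Let $M_L$ be the average of $xx^T$ over $B$.

For $L$ near $L_0$ we have $M_L=\Pi_L\tilde M_L\Pi_L^T$, where $\tilde M_L$ is the corresponding average over $\{x\in U(L_0):p_L(x)\le1\}$. By Proposition 5.1(c) and polar coordinates, $\tilde M_L$ is $C^1$ and has zero derivative at $L_0$. Since $\Pi(\partial_X\Pi)\Pi=0$, it follows that $M$ is $C^1$ and
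$$\Pi(\partial_XM)\Pi^T=0 .$$

Define
$$\rho=\tfrac12\,\zeta M\zeta^T,\qquad z=M\zeta^T-2\rho u .$$
Then $z$ is $C^1$ and $z\in\Theta_a$. Since $(\partial_X\zeta)u=0$, we have $\partial_X\rho=(\partial_X\zeta)z$. With Proposition 5.1(a), this gives
$$(\partial_X\Xi)z=v_a\,\partial_X\rho .$$
The one-form $(d\Xi)z$ is thus exact. Taking its exterior derivative in the sense of distributions, which is legitimate because $\Xi$ and $z$ are $C^1$, we obtain
$$(\partial_X\Xi)\,\partial_Yz=(\partial_Y\Xi)\,\partial_Xz. \tag{5.1}$$

Let $\eta$ be the chosen point of the facet $b$. Then $\beta_a\eta>0$. Applying the elements $\theta\beta_a$ of $K_a$ to $\eta$ shows that $\Theta_a\subset T_b$. Hence, along a $b$-panel, $z$ stays in the fixed space $T_b$, and $\partial_Yz\in T_b$ for $Y\in K_b$.

If $Y\in K_b$ and $\nu v_b=0$, then $\nu\,\partial_Y\Xi=0$. By (5.1), $\nu(\partial_X\Xi)\partial_Yz=0$ for all $X$. Proposition 5.1(b) now gives $\partial_Yz=0$. Thus $z$ is constant on each $b$-panel.

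At every rule of a given $b$-panel, consider the tangent vector $X=z\beta_a\in K_a$. These vectors all have the same value at $\eta$, so $\partial_X\Pi_b$ is the same matrix throughout the panel. Moreover, $\partial_Xu_b=Xv_b=(\beta_av_b)z$ lies in $T_b$. Differentiating $u_b=\Pi_bu_b$ gives
$$(\partial_X\Pi_b)\,u=(\beta_av_b)\,z\qquad\text{for all }u\in\partial B_b .$$
The left side is linear in $u$, and zero is a convex combination of points of $\partial B_b$. Hence $z=0$.

It follows that $\rho$ is constant, so $\zeta M\zeta^T$ is constant on $\partial B_a^*$. Therefore $B_a^*$ and $B_a$ are centered ellipsoids.

Put $s_a=I-2v_a\beta_a$. By the symmetry of $B_a$ and (4.1),
$$\mathcal M_0s_a=\mathcal M_0,\qquad\Xi_{Ls_a}=s_a\Xi_L. \tag{5.2}$$

Suppose that $\beta_bv_a=0$. Then $\beta_bs_a=\beta_b$, so $Xs_a\in K_b(Ls_a)$ whenever $X\in K_b(L)$. For $X\ne0$, (4.1) and (5.2) show that the nonzero matrices $\partial_X\Xi$ and $s_a\partial_X\Xi$ both have range spanned by $v_b$. So $s_av_b=v_b-2(\beta_av_b)v_a$ is a multiple of $v_b$. Applying $\beta_b$ shows that the multiple is one, which contradicts $\beta_av_b\ne0$. ■

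Call a facet $a$ "isolated" if $\beta_av_b=0$ for all $b\ne a$. Then also $\beta_bv_a=0$ for all $b\ne a$, and the reflection $s_a=I-2v_a\beta_a$ commutes with all the others.

Let $W'$ be the group generated by the $s_a$ of the facets that are not isolated. By (5.2), $\mathcal M_0w=\mathcal M_0$ and $\Xi_{Lw}=w^{-1}\Xi_L$ for $w\in W'$. So $W'$ is bounded. It is also discrete: if $w$ is close to $I$, then $w\varepsilon=g(Lw\varepsilon)=\varepsilon$ on a fixed ball in $\operatorname{int}S$.

Thus $W'$ is finite, and so is the group $W$ generated by all the $s_a$. We give $E^m$ a $W$-invariant inner product.

The mirrors of $W$ are the hyperplanes $H=wH_a$ with $w\in W'$ [see Humphreys (1990, §1.14)]. Transfer by $w$ attaches to each mirror a row $\beta_H$, a vector $v_H\perp H$, panels, and spaces $K_H$, $\Theta_H$, $T_H$, $U_H$, with all the properties above. In particular, $K_H$ consists of the tangent vectors vanishing on $H$, and has a constant dimension $k_H\ge1$. For $X\in K_H$,
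$$X=\theta\beta_H,\qquad\partial_X\Xi=v_H\theta',\qquad\text{where }\theta=\partial_Xu,\quad\theta'=\partial_X\zeta. \tag{5.3}$$

**Proposition 5.3**

*The cone $C$ is a chamber of $W$, and each tangent space of $\mathcal M_0$ is the direct sum of the spaces $K_H$. A continuous function on $\mathcal M_0$ that is constant on the panels of every mirror is constant.*

*Proof:* The form $Q_\varepsilon$ is singular on every mirror, so no mirror meets $\operatorname{int}C$. Since $C$ is bounded by mirrors, it is a chamber.

By (3.3) and (3.4), $\dim\ker Q_\varepsilon$ is the nullity of the differential of $(L,\varepsilon)\mapsto L\varepsilon$. This map is invariant under two kinds of diffeomorphisms:

- $(L,\varepsilon)\mapsto(Lw,w^{-1}\varepsilon)$, for $w\in W'$;
- $(L,\varepsilon)\mapsto(Ls_L,s_L^{-1}\varepsilon)$, for the opposite rules of an isolated facet $a$.

The second kind reverses the sign of $\beta_a\varepsilon$ and leaves every other $\beta_H\varepsilon$ unchanged. Any $\varepsilon$ can be brought into $C$ by these moves.

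On the relative interior of a facet $a$, the semidefinite forms $Q_\varepsilon$ all have the same kernel, namely $K_a$. Consequently $Q_\varepsilon$ is nonsingular off the mirrors. If $\varepsilon$ lies on exactly one mirror $H$, then its kernel has dimension $k_H$, and so equals $K_H$.

Take $\varepsilon^0\in\operatorname{int}C$, and choose $\varepsilon^1$ so that the line $\varepsilon^1+t\varepsilon^0$ meets the mirrors at distinct points. Diagonalize $Q_{\varepsilon^1}$ relative to $Q_{\varepsilon^0}$. The eigenspaces are exactly the $K_H$.

Finally, suppose a nonempty level set of the given function is not all of $\mathcal M_0$. In a suitable chart, some open ball misses this set but touches it at a boundary point. Every panel through that point lies in the level set, and so is tangent to the ball. This is impossible, because the $K_H$ span the tangent space. ■

Decompose $E^m=A_0\oplus A_1\oplus\dots\oplus A_p$ into the fixed space and the irreducible components of $W$, with orthogonal projections $\pi_q$. Then $C=A_0\times C_1\times\dots\times C_p$. Each $v_H$ lies in one $A_q$ with $q\ge1$. Among these components, those of dimension one correspond to the isolated facets.

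**Proposition 5.4**

*There is a decomposition $E^n=V_0\oplus\dots\oplus V_p$ such that, for every $L\in\mathcal M_0$,*
$$V_q=L(A_q)\oplus\bigoplus_{v_H\in A_q}\Theta_H(L). \tag{5.4}$$
*If $q\ge1$ and $\dim A_q\ge2$, then $V_q$ has an inner product, independent of $L$, for which this sum is orthogonal and $L$ is isometric on $A_q$. Moreover, $\mathcal M_0$ is the product of the sets $\{L\pi_q:L\in\mathcal M_0\}$.*

*Proof:* Define linear maps $J_q(L):E^n\to E^n$ and $h(L):E^n\to(E^n)^*$ by
$$J_qL\varepsilon=L\pi_q\varepsilon,\qquad J_qX\varepsilon=X\pi_q\varepsilon,$$
$$hL\varepsilon=\langle\varepsilon,\Xi\,\cdot\,\rangle,\qquad hX\varepsilon=\langle\varepsilon,(\partial_X\Xi)\,\cdot\,\rangle .$$
We first impose the formulas involving $X$ for one fixed $\varepsilon\in\operatorname{int}S$. This defines maps depending continuously on $L$. The formulas then hold for all $\varepsilon$, because for $X\in K_H$ both sides are proportional to $\beta_H\varepsilon$, by (5.3). The $J_q$ are complementary projections onto the spaces on the right of (5.4).

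By (3.3), $h$ is a symmetric bilinear form for which $L$ is isometric and $L(E^m)\perp\ker\Xi$. Substituting (5.3) into the last identity of (3.3) shows that distinct $\Theta_H$ are orthogonal. On $\Theta_H$ we have $h(\theta,\theta)=|v_H|^2\theta'\theta$. Here $\theta'\theta\ge0$, because $(\zeta_{L'}-\zeta_L)(u_{L'}-u_L)\ge0$ by (4.1). It is nonzero for $\theta\ne0$, because $Q_\varepsilon$ is definite on $\operatorname{int}S$. So $h$ is an inner product.

We now examine these maps along an $H$-panel, where the decomposition $E^n=L(H)\oplus T_H\oplus U_H$ is fixed. Note that $\pi_qH\subset H$.

- On $L(H)$, both $J_q$ and $hJ_q$ are constant along the panel, by (4.1).
- On $T_H$, they send $X\eta$ to $X\pi_q\eta$ and to $\langle\pi_q\eta,(\partial_X\Xi)\,\cdot\,\rangle$. These are the same for all lifts of $X$.
- On $U_H$, $J_q$ is the identity if $v_H\in A_q$, and is zero otherwise.

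Suppose in the last case that $v_H\in A_q$ and $\dim A_q\ge2$. Then $B_H$ is a centered ellipsoid, so $\zeta_L=\Lambda u_L$ on the panel for one linear map $\Lambda$. Hence $hu=|v_H|^2\Lambda u$ and $h\theta=|v_H|^2\Lambda\theta$. That is, $h=|v_H|^2\Lambda$ on $U_H$.

By Proposition 5.3, every $J_q$ is constant on $\mathcal M_0$. So is $hJ_q$ when $q\ge1$ and $\dim A_q\ge2$. This proves the first two assertions.

The maps $L\mapsto L\pi_q$ have constant ranks that add up to $\dim\mathcal M_0$. By the rank theorem, $\mathcal M_0$ is locally the product of their local images. By compactness, $L\pi_q+L'(I-\pi_q)\in\mathcal M_0$ whenever $L$ and $L'$ are within some fixed distance.

Join two arbitrary rules of $\mathcal M_0$ by a sufficiently fine chain $L^0,\dots,L^N$, and put $L^{j,l}=L^j\pi_q+L^l(I-\pi_q)$. For $j<l$, this matrix is obtained by the same operation from the nearby matrices $L^{j,l-1}$ and $L^{j+1,l}$. Induction on $l-j$ gives $L^{0,N}\in\mathcal M_0$, which proves the last assertion. ■

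*Proof of Theorem 2.3:* Fix $\varepsilon^0\in\operatorname{int}S$, and let $F_q=\{L\pi_q\varepsilon^0:L\in\mathcal M_0\}\subset V_q$. By Proposition 5.4, the formula $\gamma_q(L\pi_q\varepsilon)=\pi_q\varepsilon$, for $\varepsilon$ near $\varepsilon^0$, defines a $C^2$ submersion near $F_q$. Indeed, it is $\pi_qg$ with the other components of $x$ held fixed. So $F_q$ is a compact connected $C^2$ submanifold.

The Hessian of $\gamma_q$ vanishes on $L(A_q)$. By (5.3),
$$\nabla^2\gamma_q[\theta,\theta]=\frac{h(\theta,\theta)}{\langle v_H,\gamma_q\rangle}\,v_H\qquad(\theta\in\Theta_H,\ v_H\in A_q). \tag{5.5}$$
There are three cases.

*Case $q=0$.* The matrix $L\pi_0$ is constant by (5.3), and $\gamma_0$ is a linear isomorphism of $V_0$ onto $A_0$.

*Case of an isolated facet $a$.* Here $V_q=U_a$. By Proposition 5.1(c), the gauge $p$ of $B_a$ does not depend on $L$. We have $\gamma_q(x)=p(x)v_a$, which extends $\gamma_q$ to all of $V_q$. By (5.5), $p$ is a regular gauge.

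*Case $q\ge1$, $\dim A_q\ge2$.* Taking traces in (5.5) gives
$$\Delta\gamma_q=\sum_{v_H\in A_q}\frac{k_H\,v_H}{\langle v_H,\gamma_q\rangle},$$
where $\Delta$ is now the Laplacian of $V_q$. By elliptic regularity, $\gamma_q$ and $F_q$ are smooth.

For $\omega\in A_q$, the field $L\omega$ is normal to $F_q$ and its derivatives are tangent, so it is parallel. Its derivative along $\Theta_H$ is the constant $\langle v_H,\omega\rangle/\langle v_H,\varepsilon^0\rangle$. Hence $F_q$ is isoparametric, with an irreducible reflection group and chamber $C_q$. It lies on a sphere about the origin. It lies in no hyperplane, since the $v_H$ in $A_q$ span $A_q$. By (T2), $\gamma_q$ extends to a spectral map.

Put $\gamma(x)=\sum_q\gamma_q(x_q)$. Then
$$\gamma(L\varepsilon)=\varepsilon\qquad(L\in\mathcal M_0,\ \varepsilon\in C). \tag{5.6}$$
Since $\mathcal M_0$ is a product, every $x$ equals $L\gamma(x)$ for some $L\in\mathcal M_0$. Proposition 4.2 now gives $g(x)=G(\gamma(x))$. ■

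*Proof of Theorem 2.4:* One implication is Proposition 2.2. For the other, connectedness of a level set gives $\mathcal M=\mathcal M_0$.

Suppose some index $i$ has $k=0$, with corresponding matrix $s$. Then $Ls\in\mathcal M_0$ and $sS\subset C$. For $\varepsilon\in\operatorname{int}S$, (5.6) shows that $\gamma(Ls\varepsilon)$ equals both $\varepsilon$ and $s\varepsilon$, which is impossible. Hence $\mathcal W=\{I\}$, $C=S$ and $g=\gamma$.

By (4.1), the vector $v_a$ of the facet in $H_i$ is a positive multiple of $e_i$. So $e_1,\dots,e_m$ are inner normals of the facets of $C$, for the invariant inner product. It follows that $A_0=\{0\}$, and that each $A_q$ is spanned by some of the $e_i$.

The $i$th coordinate function on $E^m$ is $\langle\omega_i,\cdot\rangle$, where $\langle\omega_i,e_j\rangle=\delta_{ij}$. These vectors $\omega_i$ generate the edges of $C$. Hence the $g_i$ are the gauges and the Ky Fan functions of the factors, and $g$ is standard. ■

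## 6. CONCLUDING REMARKS

Proposition 2.1 is elementary, and Proposition 2.2 restates the inequalities of Fan, Kostant and Terng in parametric form. Theorems 2.3 and 2.4 appear to be new. Under (A1)–(A3), they identify the nonlinear constraints that can make a feasible set map affine, in the sense of Fiacco and Kyparisis, with all constraints binding.

The theory of isoparametric submanifolds is quoted. Our contribution is to derive its hypotheses, including the inner product, from the dependence of optimal solutions on the right-hand side.

Several devices in the proof have earlier sources. The two-sided normal estimate in Proposition 4.1 is modeled on the sets of positive reach of Federer (1959). Comparing a transported gauge with an averaged quadratic form is an idea of Szabó (1981), and the average used here is that of Matveev and Troyanov (2012). Transport along focal manifolds was used in the Euclidean setting by Heintze, Olmos and Thorbergsson (1991). The word "panel" comes from the theory of buildings.

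Three questions are left open. We have not classified the piecewise linear maps $G$ that can occur in Theorem 2.3. We do not know what survives if (A3) is weakened to continuous differentiability. Finally, our results do not cover affine feasible set maps for which some constraints are slack at the optimum, or maps that are affine on only part of $S$.
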